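# Width- and Depth-Independent Sample Complexity for Deep Neural Network Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeon, Zhu and Van Roy bounded the sample complexity of learning from a deep ReLU network with Dirichlet weights by $\tilde O(d^2MK/\epsilon)$. Here $d$ is the input dimension, $M$ the scale parameter of the prior, $K$ the depth and $\epsilon$ the error tolerance. The width does not appear. We remove the depth as well: the sample complexity is $\tilde O(d^2M/\epsilon)$, with logarithmic factors that involve neither width nor depth. The bound holds at every signal-to-noise ratio, and so covers networks scaled to preserve variance. A lower bound shows that it is optimal up to logarithmic factors for wide networks of depth $2\le K\le d$ and small $\epsilon$. For fully connected Gaussian networks of width $N$, the same argument improves $\tilde O((KN^2+dN)/\epsilon)$ to $\tilde O((N^2+dN)/\epsilon)$. The reason is that only about a $1/k$ fraction of the neurons at depth $k$ act nonlinearly on the data.

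## 1 Introduction

Each layer added to a neural network brings new parameters, and it is natural to expect that each must be paid for with new data. When the data come from a random deep network, is that expectation correct?

Worst-case theory charges heavily for depth. VC bounds scale with the product of parameter count and depth (Harvey et al., 2017). The bounds of Golowich et al. (2018) and Sellke (2023) can avoid explicit dependence on depth. However, they involve a product of Frobenius norms, which is exponential in depth for variance-preserving random networks.

Jeon, Zhu and Van Roy (2022), henceforth JZV, obtained much milder dependence through an average-case analysis. Their main theorem bounds the rate-distortion function of a depth-$K$ network with a Dirichlet prior and noise variance $\sigma^2$ by
$$\mathbb H_\epsilon(\mathcal E)\le d^2MK\ln^2\frac{3K}{\sigma^2\epsilon},\tag{1}$$
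which gives sample complexity $\tilde O(d^2MK/\epsilon)$. For independent weights they obtain $\tilde O((KN^2+dN)/\epsilon)$. Related analyses appear in Jeon and Van Roy (2022, 2024). To our knowledge, all existing bounds for these priors are at least linear in depth, because each layer is described separately.

We show that the layers need not be described separately. Let $\rho$ be the signal-to-noise ratio and $L_\epsilon=\ln(edM(1+\rho)/\epsilon)$. **For the Dirichlet prior, we prove a bound that is independent of both width and depth:**
$$\mathbb H_\epsilon(\mathcal E)\ \le\ \epsilon T_\epsilon\ \le\ C\,d^2M\,L_\epsilon^2\min\{K,L_\epsilon^4\},$$
where $T_\epsilon$ is the sample complexity. **We also prove the lower bound $\mathbb H_\epsilon(\mathcal E)\ge c\,d^2M\ln^2(1/\epsilon)$** for wide networks with $2\le K\le d$, $\rho\ge1$ and small $\epsilon$. Up to logarithms, depth $d$ thus requires the same amount of data as depth two. **For independent Gaussian weights, we obtain sample complexity $\tilde O((N^2+dN)/\epsilon)$ at every depth**, although the network has about $KN^2+dN$ parameters.

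The upper bounds start from a known phenomenon: the angle between the representations of two inputs shrinks like $1/k$ after $k$ layers. At infinite width this follows from the kernel of Cho and Saul (2009); see Hayou et al. (2019). Finite widths are studied by Buchanan et al. (2021), Jakub and Nica (2024), Li and Nica (2024) and Matzberger and Prochno (2026). We prove a version that covers Dirichlet weights. We deduce that few neurons change sign on the sample, and then merge the remaining neurons across many layers at once.

Several other ingredients have precedents. Serra et al. (2020) use neurons of constant sign to compress trained networks. Hanin and Nica (2020) use sign symmetry to relate a ReLU network at one input to a linear network with random gates. Our comparison for many inputs exchanges one term at a time, as in the contraction principle (Ledoux and Talagrand, 1991). Propagating errors in mean square and counting Dirichlet atoms by sampling come from JZV. The lower bound locates kinks by second differences, an idea from weight extraction (Rolnick and Kording, 2020; Carlini et al., 2020).

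## 2 Regret and Sample Complexity

Random weights $\theta$ determine a function $f$. The inputs $X_1,X_2,\ldots\in\mathbb R^d$ are iid and independent of $\theta$. The output $Y_t$ is $f(X_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The *environment* $\mathcal E$ is the map $x\mapsto\mathcal N(f(x),\sigma^2)$, and the *signal-to-noise ratio* is $\rho=\mathbb E[f(X)^2]/\sigma^2$.

JZV show that the *regret*, the cumulative expected KL error of an optimal agent, is
$$\mathcal R(T)=\mathbb I(\theta;Y_{1:T}\mid X_{1:T}).$$
The *sample complexity* is $T_\epsilon=\min\{T\ge1:\mathcal R(T)\le\epsilon T\}$.

A *proxy* is a random variable $\tilde{\mathcal E}$ that is independent of a fresh pair $(X,Y)$ given $\mathcal E$. Its *distortion* is the expected KL divergence of $\mathcal E(\cdot|X)$ from $\mathbb P(Y\in\cdot\mid\tilde{\mathcal E},X)$. The *rate-distortion function* $\mathbb H_\epsilon(\mathcal E)$ is the infimum of $\mathbb I(\mathcal E;\tilde{\mathcal E})$ over proxies of distortion at most $\epsilon$. From the rate-distortion sample complexity bounds of JZV we use
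$$\mathbb H_\epsilon(\mathcal E)\le\epsilon T_\epsilon.\tag{2}$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. To bound regret, it is enough to describe $f$ on the sample.

**Lemma 1 (a description of the sample bounds regret).** *Let $Q$ be a discrete function of $(\theta,X_{1:T})$. Suppose that $Q$ determines whether an event $G$ occurs, and that $\mathbb P(G^c)\le1/T$. Suppose that functions $\hat f_t$ of $(Q,X_{1:T})$ satisfy $\max_t|\hat f_t-f(X_t)|\le\sigma/\sqrt T$ on $G$. Then*
$$\mathcal R(T)\le\mathbb H(Q)+\tfrac12+\tfrac12\ln(1+\rho T).$$

*Proof.* With $q=\mathbb P(G^c)$,
$$\mathcal R(T)\overset{(a)}\le\mathbb H(Q)+\mathbb I(\theta;Y_{1:T}\mid Q,X_{1:T})\overset{(b)}\le\mathbb H(Q)+\frac T2\ln\Big(1+\frac1T\Big)+\frac{qT}2\ln\Big(1+\frac\rho q\Big).$$
Here $(a)$ is the chain rule. Step $(b)$ applies the Gaussian maximum entropy bound to $Y_t-\hat f_t$ given $G$ and to $Y_t$ given $G^c$. The last term increases with $q$, so we may replace $q$ by $1/T$. ∎

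## 3 Deep Neural Network Environments

For $v\in\mathbb R^m$, write $\|v\|_2$ for the Euclidean norm and $\|v\|=\|v\|_2/\sqrt m$. Absolute values of vectors and matrices are entrywise. A network consists of independent matrices $W_j\in\mathbb R^{n_j\times n_{j-1}}$, $1\le j\le J$, with $n_0=d$ and $n_J=1$. It computes
$$h_0=x,\qquad z_j=W_jh_{j-1},\qquad h_j=\mathrm{ReLU}(z_j)\ \ (j<J),\qquad f=z_J.$$
Odd hidden layers have width $N$ and even hidden layers have width $n$. In the upper bounds, $X$ may have any distribution with $0<\mathbb E\|X\|^2<\infty$.

### 3.1 Independent Prior

Here $J=K\ge2$ and $n=N$, and each matrix has iid centered Gaussian entries. This is the Gaussian case of the independent prior of JZV. We set $P=dN$.

### 3.2 Dirichlet Prior

Here $J=2K$ and $n=d$, and $M\le N$ is a positive integer. Odd layers have iid centered Gaussian entries. The rows of an even layer are independent. Each is a fixed multiple of a vector $\bar B_i\sim\mathrm{Dirichlet}(M/N,\ldots,M/N)$, with an independent uniform sign on every entry. We set $P=dM$.

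The main text of JZV displays one sign per row. We use one sign per entry, which is what their Dirichlet stability lemma requires and what their experimental appendix specifies.

### 3.3 Scale and Signal

By positive homogeneity, the scales of the layers affect $\mathcal R$, $T_\epsilon$ and $\mathbb H_\epsilon$ only through $\rho$. Our results therefore apply to every deterministic choice of scales.

It matters that the bounds are stated in terms of $\rho$. Under the normalization of JZV, each ReLU halves the second moment, and the Dirichlet network has $\rho\le2\cdot4^{-K}/\sigma^2$. For fixed $\sigma$, a deep network then has almost no signal, and removing $K$ from (1) would be immediate. For fixed $\rho$, the right side of (1) grows like $K^3$. Keeping track of the factors of one half reduces this to $K$, up to logarithms. It is this remaining factor that we remove.

From now on, the entries of $W_j$ have variance $2/n_{j-1}$ (He et al., 2015), and $\mathbb E\|X\|^2=1$. The law of any row $\beta$ is invariant under permutations and sign changes of its entries, and $\mathbb E(\beta^\top v)^2=2\|v\|^2$. It follows that $\mathbb E\|h_j(x)\|^2=\|x\|^2$ and $\sigma^2=2/\rho$.

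We group the layers into $b=\lceil J/2\rceil$ *blocks*. Each of the first $b-1$ is a *full block* $u\mapsto\mathrm{ReLU}(B\,\mathrm{ReLU}(Au))$, where $A=W_{2k-1}$ is Gaussian and $B=W_{2k}$. The last block contains the output layer. Put $w=\min\{n,N\}$, and note that $w\le n\le P$.

**Lemma 2 (row moments and retained columns).** *Let $B$ be the matrix of an even layer.*

*(i) Each row satisfies $\mathbb E\|B_i\|_2^{2q}\le4^qq!$ for all integers $q\ge1$.*

*(ii) For $\eta\in(0,1)$ there is a set of* retained *columns, determined by $|B|$, such that $\mathbb E\sum_{l\text{ not retained}}B_{il}^2\le\eta^2$ for every $i$. Its expected size is at most $N_\eta$, where $N_\eta=N$ for the independent prior and $N_\eta=CdM\ln(2M/\eta)$ for the Dirichlet prior.*

*Proof.* For Gaussian rows, (i) follows from Jensen's inequality, and we retain every column.

For Dirichlet rows, $\mathbb E\|\bar B_i\|_2^2=(1+M/N)/(M+1)$. Hence
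$$\bar B_{il}\le|B_{il}|\le\sqrt{2(M+1)}\,\bar B_{il}.\tag{3}$$
Repeated draws from the distribution $\bar B_i$ form a Pólya urn. Given the earlier draws, draw $2t$ repeats draw $2t-1$ with probability at most $2t/(M+1)$. Thus $\mathbb E\|\bar B_i\|_2^{2q}\le2^qq!/(M+1)^q$, which gives (i).

Retain column $l$ if $\bar B_{il}\ge\tau:=\eta^2/(2M+2)$ for some $i$. Since $\sum_l\bar B_{il}=1$, the bound on the other columns follows from (3). An atom of mass at least $\tau$ appears among $\lceil1/\tau\rceil$ draws with probability at least $1/2$. Draw $t+1$ is new with probability at most $M/(M+t)$. So each row has at most $2+2M\ln(1+1/\tau)$ such atoms in expectation. ∎

## 4 Stable and Unstable Neurons

Fix inputs $S=(x_1,\ldots,x_T)$. A neuron is *unstable* if its pre-activation takes both a positive and a negative value on $S$. Otherwise it is *stable*.

### 4.1 Gates

Consider a hidden neuron with pre-activation $z$ and row $\beta$. Its *gate* $D$ is $1$ if the first nonzero entry of $(z(x_1),\ldots,z(x_T),\beta_1)$ is positive, and $0$ otherwise. We have
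$$\mathrm{ReLU}(z)=Dz+\mathrm{ReLU}((1-2D)z),\tag{4}$$
and for a stable neuron the last term vanishes on $S$.

Let $D_j$ be the diagonal matrix of gates in layer $j$. Let $\phi_j$ act as ReLU on the unstable coordinates and as $D_j$ on the stable ones. Then $\phi_j$ is 1-Lipschitz, and $h_j=\phi_j(z_j)$ on $S$.

**Lemma 3 (layer stability).** *Condition on $W_1,\ldots,W_{j-1}$. If $\psi$ is any of $\mathrm{ReLU}$, $D_j$ and $\phi_j$, then for all $v,v'$,*
$$\mathbb E\|\psi(W_jv)-\psi(W_jv')\|^2\le\|v-v'\|^2.$$

*Proof.* Negating a row $\beta$ preserves its law and the stability of its neuron, and replaces $D$ by $1-D$. In each case, the squared differences produced by $\beta$ and $-\beta$ sum to at most $(\beta^\top(v-v'))^2$. This has mean $2\|v-v'\|^2$. ∎

### 4.2 The Probability of Instability

For nonzero $u,v$, let $s(u,v)=\big\|u/\|u\|-v/\|v\|\big\|$. Set $s(u,v)=0$ if either vector is zero. For a finite set $U$, let $s(U)=\max_{u,v\in U}s(u,v)$. Let $p(U)$ be the probability that $u\mapsto g^\top u$ takes both signs on $U$, where $g$ is standard Gaussian. Write $S_k=h_{2k}(S)$.

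**Lemma 4 (comparison with a linear neuron).** *Given $W_1,\ldots,W_{2k}$, each neuron in a layer $j>2k$ is unstable with probability at most $p(S_k)$. Moreover, $p(S_k)\le Cs(S_k)\sqrt{\ln(2T)}$.*

*Proof.* Discard the zero vectors of $S_k$. If none remain, there is nothing to prove. For a random function $F$ on $S_k$, let
$$\Pi(F)=\mathbb P(F\ge0\text{ on }S_k)+\mathbb P(F>0\text{ on }S_k).$$
If $F$ and $-F$ have the same law, then $F$ takes both signs with probability at most $1-\Pi(F)$.

Let $i>2k$. Let $\beta$ be independent of $W_1,\ldots,W_i$, with a law invariant under sign changes of its entries. Randomize the signs of those entries and of the rows of $W_i$. Since $\mathrm{ReLU}(z)=(z+|z|)/2$, the function $\beta^\top h_i$ has the law of
$$\tfrac12\sum_l|\beta_l|\,\big(\xi'_lz_{i,l}+\xi_l|z_{i,l}|\big),$$
where all $\xi_l,\xi_l'$ are independent uniform signs.

For any functions $G,t$ on $S_k$,
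$$\mathbf 1\{G+|t|\ge0\}+\mathbf 1\{G-|t|\ge0\}\ \ge\ \mathbf 1\{G+t\ge0\}+\mathbf 1\{G-t\ge0\},$$
where each condition is required on all of $S_k$. Indeed, the first event on the left contains the union of those on the right, and the second is their intersection. The same holds with strict inequalities inside the indicators.

So replacing $\xi_l|z_{i,l}|$ by $\xi_lz_{i,l}$, one $l$ at a time, cannot increase $\Pi$. The resulting function has the law of $\beta'^\top h_{i-1}$, where $\beta'=W_i^\top(\delta_l\beta_l)_l$ and the $\delta_l$ are independent Bernoulli$(1/2)$ variables. The vector $\beta'$ is again sign-invariant and independent of the lower layers.

Start with the row of the given neuron and iterate down to layer $2k+1$, which is Gaussian. We end with a linear function whose coefficient vector is an independent multiple, possibly zero, of a standard Gaussian vector. That function has $\Pi\ge1-p(S_k)$. This proves the first claim.

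For the second, assume $s(S_k)\le1$ and rescale the points to Euclidean unit vectors. Write $u_t=c_tu_1+v_t$ with $v_t\perp u_1$. Then $c_t\ge1/2$ and $\|v_t\|_2\le s(S_k)$. A sign change requires $|g^\top u_1|\le2\max_t|g^\top v_t|$. The two sides are independent, so this has probability at most $C\,\mathbb E\max_t|g^\top v_t|\le Cs(S_k)\sqrt{\ln(2T)}$. ∎

### 4.3 Counting Unstable Neurons

The next lemma controls a single block. It is proved in Appendix A.

**Lemma 5 (contraction in one block).** *Let $F$ be a full block.*

*(i) For all $u,v$, $\mathbb E\|F(u)-F(v)\|^4\le(1+C/w)\|u-v\|^4$. Every pre-activation $z$ of any block, as a function of that block's input, satisfies $\mathbb E(z(u)-z(v))^4\le C\|u-v\|^4$.*

*(ii) If $s=s(u,v)>0$, there is an event $\Gamma$ with $\mathbb P(\Gamma^c)\le Ce^{-cw^{1/3}}$ such that, for $1\le\lambda\le cw^{1/3}$,*
$$\mathbb E\big[s(F(u),F(v))^\lambda\mathbf 1_\Gamma\big]\le s^\lambda\exp(-c\lambda s+C\lambda^2/w).$$

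From here on, let
$$L=\ln\big(ePT(1+\rho)\big).$$

**Theorem 6 (few neurons are unstable).** *If $b\le21wL$, then for every $S$,*
$$\sum_{k=0}^{b-1}\mathbb E\,p(S_k)\le C\min\{b,L^4\}.$$
*If also $w\ge C_0L^3$, for a suitable absolute constant $C_0$, then for $k<b$,*
$$\mathbb E\,p(S_k)\le C\sqrt L\,\Big(\frac1{k+1}+\frac Lw\Big).$$

*Proof.* The sum is at most $b$. If $w<C_0L^3$, then $b\le CL^4$ and we are done.

Otherwise, take $\lambda=L$ and fix two inputs. Let $s_k$ be the value of $s$ at their images in layer $2k$, reset to zero once the event $\Gamma$ fails in some block. Once zero, $s_k$ stays zero. Put $q_k=(\mathbb Es_k^\lambda)^{1/\lambda}$. Then
$$q_{k+1}^\lambda\overset{(a)}\le e^{C\lambda^2/w}\,\mathbb E\Big(\frac{s_k}{1+cs_k}\Big)^\lambda\overset{(b)}\le e^{C\lambda^2/w}\Big(\frac{q_k}{1+cq_k}\Big)^\lambda.$$
Step $(a)$ is Lemma 5(ii). Step $(b)$ is Jensen's inequality: the function $y\mapsto y(1+cy^{1/\lambda})^{-\lambda}$ has decreasing derivative $(1+cy^{1/\lambda})^{-\lambda-1}$.

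Thus $1/q_{k+1}\ge e^{-C\lambda/w}(1/q_k+c)$. Since $q_0\le2$, iteration gives $1/q_k\ge c\min\{k+1,w/\lambda\}$.

For $C_0$ large, the probability that $\Gamma$ fails for any pair in any block is at most $CT^2be^{-cw^{1/3}}\le1/w$. Bound the maximum over the at most $T^2$ pairs by their $\ell_\lambda$ norm. As $T^{2/\lambda}\le e^2$, this gives $\mathbb Es(S_k)\le C(1/(k+1)+L/w)$. Lemma 4 now yields the second claim. Summing it over $k<b\le21wL$ gives at most $CL^{5/2}$. ∎

Networks deeper than $21wL$ blocks are handled differently. Their variance is carried by rare realizations.

**Lemma 7 (signal decay at extreme depth).** $\mathbb E|f(X)|\le\sqrt2\,e^{-(b-1)/(8w)}$.

*Proof.* Given $|z_j|\neq0$, we can write $2\|h_j\|^2/\|z_j\|^2=1+y$ with $y=\sum_i\xi_i\alpha_i$. Here the $\xi_i$ are independent uniform signs, and the $\alpha_i\ge0$ sum to one. Since $\sqrt{1+y}+\sqrt{1-y}\le2-y^2/4$ and $\mathbb Ey^2\ge1/n_j$,
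$$\mathbb E\|h_j\|\le\Big(1-\frac1{8n_j}\Big)\frac{\mathbb E\|z_j\|}{\sqrt2}\le\Big(1-\frac1{8n_j}\Big)\mathbb E\|h_{j-1}\|.$$
Each full block contains a layer of width $w$, and the output layer contributes at most a factor $\sqrt2$. ∎

## 5 Sample Complexity Bounds for Multilayer Environments

We can now state the main result.

**Theorem 8 (width- and depth-independent bounds).** *Let*
$$\Psi(L)=\begin{cases}d^2M\,L^2\min\{K,L^4\}&\text{for the Dirichlet prior},\\ \big(dN+N^2\min\{K,L^4\}\big)L&\text{for the independent prior}.\end{cases}$$
*For every network of Section 3 and all $T\ge1$, $\mathcal R(T)\le C\Psi(L)$. Consequently, for all $\epsilon\in(0,1]$,*
$$\mathbb H_\epsilon(\mathcal E)\le\epsilon T_\epsilon\le C\,\Psi(L_\epsilon),\qquad L_\epsilon=\ln\frac{eP(1+\rho)}\epsilon.$$

*Proof.* Suppose first that $b>21wL$. By Lemma 7 and Markov's inequality, the event $G=\{\max_t|f(X_t)|\le\sigma/\sqrt T\}$ fails with probability at most $T^{3/2}\sqrt\rho\,e^{-5L/2}\le1/T$. Lemma 1, with $Q=\mathbf 1_G$ and $\hat f_t=0$, gives $\mathcal R(T)\le CL$.

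Now suppose $b\le21wL$, and take $S=(X_1,\ldots,X_T)$. Let $\eta=e^{-C_1L}$ and $\Lambda=e^{C_2L}$, where first $C_1$ and then $C_2$ are chosen large.

*Step 1: merging layers.* Call a neuron in an odd hidden layer *retained* if its column in the next matrix is retained in Lemma 2. Call all other neurons retained. A hidden neuron is *special* if it is retained and unstable. Let $m$ be the number of special neurons.

Retention depends only on the next layer, so it is independent of instability. By Lemma 4 and Theorem 6,
$$\mathbb Em\le C(n+N_\eta)\min\{K,L^4\}.\tag{5}$$

Keep the last term of (4) only at the special neurons. With $\mathbf e_i$ denoting coordinate vectors, this gives the recursion
$$\hat z_j=W_j\hat h_{j-1},\qquad \hat h_j=D_j\hat z_j+\sum_{i\text{ special}}y_{j,i}\mathbf e_i,\qquad y_{j,i}=\mathrm{ReLU}\big((1-2D_{j,i})\hat z_{j,i}\big).\tag{6}$$

Divide the blocks into consecutive *segments*. A segment ends with the first block by which it has accumulated at least $n$ special neurons, or with the output layer. There are at most $1+m/n$ segments.

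The *sources* of a segment are its input coordinates and its variables $y_{j,i}$. Its *nodes* are the arguments of its ReLUs in (6) and its output coordinates. Unrolling (6) expresses each node as a linear combination of the sources that precede it. The coefficients are the same for all $T$ inputs.

Consider a segment with $n'$ inputs and $m'$ special neurons. At most $2n$ of these neurons lie outside the odd layer of its last block. Those in that layer feed at most $2n$ nodes. So the number of coefficients is at most $(n'+2n)(m'+n)+2nm'$.

We have $n'=n$, except possibly in the first segment under the independent prior. There $n'=d$ and $m'\le3N$. The total number of coefficients is therefore at most
$$C(nm+n^2+dn).\tag{7}$$

*Step 2: rounding.* Process the nodes in order. Round the coefficients of each node to the nearest multiples of $\eta/\Lambda$, and evaluate it on the source values already computed. If rounding changes the node's value by more than $\eta$ at some $X_t$, use the unrounded coefficients and record a *failure*. Let $\hat f_t$ be the final output at $X_t$.

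From now on, $\hat z_j$ and $\hat h_j$ are defined by the first two equations of (6) with the computed values $y_{j,i}$. At the end of a segment, $\hat h_j$ is replaced by the computed output. Then
$$\hat h_j=\phi_j(\hat z_j)+r_j,$$
where $|r_{j,i}|\le2\eta$ at retained neurons and $|r_{j,i}|\le|\hat z_{j,i}|$ at the others. The vector $\hat h_{2k}$ depends only on $S$ and the first $k$ blocks.

Fix $t$, evaluate everything at $X_t$, and let $\delta_k=(\mathbb E\|\hat h_{2k}-h_{2k}\|^2)^{1/2}$. Let $B=W_{2k}$. The vector $r_{2k-1}$ depends on $B$ only through $|B|$, so averaging over the signs of $B$ removes all cross terms in $\|Br_{2k-1}\|^2$. Also, $\hat z_{2k-1}$ is independent of $B$. Lemma 2(ii) therefore gives
$$\mathbb E\|Br_{2k-1}\|^2\le8\eta^2+2\eta^2\,\mathbb E\|\hat h_{2k-2}\|^2\le8\eta^2+2\eta^2(1+\delta_{k-1})^2.$$
For a full block it follows that
$$\delta_k\overset{(a)}\le\delta_{k-1}+\big(\mathbb E\|Br_{2k-1}\|^2\big)^{1/2}+2\eta\le\delta_{k-1}+7\eta(1+\delta_{k-1}).$$
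In $(a)$ we compare $\hat h_{2k}$ with $\phi_{2k}(B\phi_{2k-1}(\hat z_{2k-1}))$ using the Lipschitz property. We compare the latter with $h_{2k}$ by applying Lemma 3 twice.

For $C_1$ large, $\eta\le1/(7b)$, and so $\delta_k\le14b\eta$. The last block is treated in the same way, with an extra factor $\sqrt2$ for the linear output. Hence $\mathbb E(\hat f_t-f(X_t))^2\le Cb^2\eta^2$. Enlarging $C_1$, we obtain
$$\mathbb P\Big(\max_t|\hat f_t-f(X_t)|>\sigma/\sqrt T\Big)\le\frac1{2T}.\tag{8}$$
None of these estimates depends on $\Lambda$.

*Step 3: failures are rare.* A coefficient from coordinate $i$ of layer $j'$ to a node in layer $j>j'$ equals, up to a factor in $\{0,\pm1\}$,
$$\beta^\top D_{j-1}W_{j-1}\cdots D_{j'+1}W_{j'+1}\mathbf e_i,$$
where $\beta$ is the row of the node's neuron. By Lemma 3, the second moments of these quantities sum over $i$ to at most $2$. They are independent of whether the node's neuron is retained. Coefficients within a single layer are $0$ or $1$.

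The expected number of retained neurons is at most $b(n+N_\eta)\le e^{CL}$. So the sum of squares of all coefficients has mean at most $e^{CL}$.

Each source is either a coordinate of some $\hat h_{2k}$, or is at most $|\hat z_{j,i}|+\eta$ for a retained neuron. Step 2 gives $\mathbb E\|\hat h_{2k}\|^2\le C$ and $\mathbb E\|\hat z_{2k}\|^2\le C$. In odd layers, $\hat z_{j,i}$ has bounded second moment and is independent of retention. So the sum of the absolute values of all sources, over all $T$ inputs, also has mean at most $e^{CL}$.

For $C_2$ large, both sums are at most $\Lambda$ with probability at least $1-1/(2T)$. In that case there is no failure, and every coefficient lies in $[-\Lambda,\Lambda]$. Let $G$ be the event that both sums are at most $\Lambda$ and the event in (8) does not occur. Then $\mathbb P(G^c)\le1/T$.

*Step 4: the description.* Let $Q$ record whether $G$ occurs. On $G$, it also records $m$ in unary, the layer of each special neuron, and the rounded coefficients. The layers determine the segments, so $Q$ and $X_t$ determine $\hat f_t$.

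Each layer index and each coefficient takes at most $CL$ nats. This is a prefix code, so (5) and (7) give
$$\mathbb H(Q)\le CL\big(n(n+N_\eta)\min\{K,L^4\}+dn\big)\le C\Psi(L).$$
The last step uses $n=d$ and $N_\eta\le CdML$ for the Dirichlet prior, and $n=N_\eta=N$ for the independent prior. Lemma 1 gives the regret bound.

Finally, take $T=\lceil C_3\Psi(L_\epsilon)/\epsilon\rceil$. Then $L\le(C+\ln C_3)L_\epsilon$. For $C_3$ large,
$$\mathcal R(T)\le C(C+\ln C_3)^6\,\Psi(L_\epsilon)\le\epsilon T.$$
This bounds $T_\epsilon$, and (2) bounds $\mathbb H_\epsilon(\mathcal E)$. ∎

## 6 Lower Bounds for Multilayer Environments

We now show that the factor $d^2M$ is necessary, and that deep networks remain hard to learn at least up to depth $w$.

**Theorem 9 (rate-distortion and sample complexity lower bounds).** *Let $X\sim\mathcal N(0,I_d)$ with $d\ge2$. Let $\rho\ge1$ and $0<\epsilon\le(2P)^{-C}$.*

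*(i) For the Dirichlet prior with $2\le K\le d$ and $N\ge dM\ln(1/\epsilon)$,*
$$\epsilon T_\epsilon\ge\mathbb H_\epsilon(\mathcal E)\ge c\,d^2M\ln^2(1/\epsilon).$$

*(ii) For the independent prior with $3\le K\le N$,*
$$\epsilon T_\epsilon\ge\mathbb H_\epsilon(\mathcal E)\ge c\,dN\ln(1/\epsilon).$$

For $\rho\le1/\epsilon$, part (i) matches Theorem 8 within a factor $C\min\{K,\ln^4(1/\epsilon)\}$. Part (ii) does the same when $d\ge N$. The Dirichlet bound on $T_\epsilon$ in JZV is printed with a single logarithm. Their proof gives its square, and part (i) shows that the square is needed.

### 6.1 Locating Kinks

We work under the hypotheses of Theorem 9, so $2\le b\le w$. Iterating Lemma 5(i) shows that every pre-activation, including $f$, satisfies
$$\mathbb E(z(x)-z(x'))^4\le C\|x-x'\|^4.\tag{9}$$
The same holds for the network formed by layers $3,\ldots,J$. Put
$$\eta=\epsilon^{1/110},\qquad\nu=\eta^{32},\qquad\tau=\eta^5\nu.$$
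The hypothesis on $\epsilon$ lets us assume that $1/\eta$ exceeds any fixed multiple of $P^2$.

A *probe* consists of a uniformly random orthonormal basis $o_1,\ldots,o_d$, a radius $\ell$ distributed as $\|X\|_2$, and a step $\gamma$ uniform on $[\nu,2\nu]$. These are independent of each other and of everything else. The basis defines $\lfloor d/2\rfloor$ mutually orthogonal planes. We describe the construction in the first plane; the others are identical.

Let $x(\alpha)=\ell(o_1\cos\alpha+o_2\sin\alpha)$. For uniform $\alpha$, this point is distributed as $X$. Define
$$\partial_\alpha F=F(x(\alpha-\gamma))+F(x(\alpha+3\gamma))-2\cos(2\gamma)F(x(\alpha+\gamma)).$$
This second difference vanishes when $F$ is linear.

**Lemma 10 (a typical second difference is small).** *If $\alpha$ is uniform and independent of the weights and the probe, then $\mathbb P(|\partial_\alpha f|\ge\tau)\le\eta^5$.*

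*Proof.* Let $S$ consist of the three evaluation points, so that $p(S)=4\gamma/\pi$. By (4),
$$\partial_\alpha h_j=D_jW_j\,\partial_\alpha h_{j-1}+r_j.$$
Here $r_{j,i}=0$ at a stable neuron. At an unstable neuron, $|r_{j,i}|$ is at most four times the range of $z_{j,i}$ on $S$.

Cauchy–Schwarz, (9) and Lemma 4 give $\mathbb Er_{j,i}^2\le C\nu^2\nu^{1/2}$. Since $\partial_\alpha h_0=0$, Lemma 3 and the triangle inequality give $\mathbb E(\partial_\alpha f)^2\le CJ^2\nu^{5/2}$. The probability in question is at most $CJ^2\eta^6\le\eta^5$. ∎

Let $a_l$ be row $l$ of $W_1$. Write $a_l^\top x(\alpha)=\kappa_l\sin(\alpha_l-\alpha)$ with $\kappa_l>0$, so that neuron $l$ has a kink at $\alpha_l$. Let $B=W_2$. Call $l$ *visible* if both of the following hold:

- every row of $B$ has squared Euclidean norm at most $1/\eta$;
- some row has at least two entries of magnitude at least $\eta$, one of them in column $l$.

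**Lemma 11 (a visible kink has a large second difference).** *On the event that $l$ is visible, $\mathbb P\big(|\partial_{\alpha_l}f|\ge3\tau\ \big|\ |B|\big)\ge c$.*

*Proof.* Choose $i$ and $l'\ne l$ with $|B_{il}|,|B_{il'}|\ge\eta$. With probability at least $c$, we have $1\le\kappa_l\le2$ and $1/2\le\ell/\sqrt d\le2$. Condition on such a probe and such a row $a_l$.

At $x=x(\alpha_l-\gamma)$, neuron $l$ outputs some $\kappa\in[\nu/2,1]$. At the other two evaluation points it outputs zero. So the sign of $B_{il}$ affects $\partial_{\alpha_l}f$ only through $h_2(x)$.

Let $U^\pm$ be the values of $h_2(x)$ under the two signs. They differ only in coordinate $i$, where they equal $\mathrm{ReLU}(\zeta\pm|B_{il}|\kappa)$, with
$$\zeta=\sum_{q\ne l}B_{iq}\,\mathrm{ReLU}(a_q^\top x).$$
With probability at least $c$, we have $B_{il'}>0$ and $a_{l'}^\top x\ge1$, and the other terms have a nonnegative sum. Then $\zeta\ge\eta$. Also $\mathbb E\|U^+\|^2\le8/\eta$, so $\mathbb P(\|U^+\|>1/\eta)\le8\eta$. Hence, with probability at least $c$,
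$$\|U^+\|-\|U^-\|=\frac{\|U^+\|^2-\|U^-\|^2}{\|U^+\|+\|U^-\|}\ge\frac{2\eta^2\kappa/n}{2/\eta}\ge6\tau.$$

Condition on such $U^\pm$. Write $U^\pm=t_\pm u_\pm$ with $\|u_\pm\|=1$, choosing $u_-$ arbitrarily if $U^-=0$. Let $F$ be the network formed by layers $3,\ldots,J$, and put $F_\pm=F(u_\pm)$.

The first layer of $F$ is Gaussian, and a reflection exchanges $u_+$ and $u_-$. So $(F_+,F_-)$ is exchangeable. Moreover,
$$\max\{|t_+F_+-t_-F_-|,\ |t_+F_--t_-F_+|\}=\frac{(t_+-t_-)|F_++F_-|+(t_++t_-)|F_+-F_-|}2\ge(t_+-t_-)|F_+|.$$
Since $\mathbb EF_+^2=2$ and $\mathbb EF_+^4\le C$, the Paley–Zygmund inequality gives $\mathbb P(|F_+|\ge1)\ge c$. Therefore $|F(U^+)-F(U^-)|\ge6\tau$ with probability at least $c$.

This event does not depend on the sign of $B_{il}$. On it, at least one of the two signs gives $|\partial_{\alpha_l}f|\ge3\tau$. ∎

**Lemma 12 (number of visible neurons).** *The number $V$ of visible neurons satisfies $V\le\eta^{-2}$. Moreover, $\mathbb EV\ge cdM\ln(1/\epsilon)\ge 1$ for the Dirichlet prior, and $\mathbb EV\ge N/2$ for the independent prior.*

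*Proof.* For the independent prior, $V\le N$. A given $l$ is invisible with probability at most $2N\eta+2\eta\sqrt N\le1/2$.

For the Dirichlet prior, (3) gives both the condition on row norms and $V\le d\sqrt{2(M+1)}/\eta\le\eta^{-2}$. Each $\bar B_{il}$ is $\mathrm{Beta}(a,M-a)$, with $a=M/N\le1/(d\ln(1/\epsilon))$. On $[\eta,1/(2M)]$ its density is at least $ca/x$, because
$$x^a\ge1/e,\qquad(1-x)^{M-a-1}\ge1/2,\qquad\frac{\Gamma(M)}{\Gamma(a)\Gamma(M-a)}\ge ca.$$
Thus $\mathbb P(|B_{il}|\ge\eta)\ge ca\ln(1/\epsilon)$.

The $d$ rows are independent and $da\ln(1/\epsilon)\le1$. So the expected number of columns with an entry of magnitude at least $\eta$ is at least $cdM\ln(1/\epsilon)$. If such a column is invisible, it holds the only such entry of some row. There are at most $d$ of these, and $d$ is negligible against $cdM\ln(1/\epsilon)$ for small $\epsilon$. ∎

### 6.2 From Kinks to Information

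*Proof of Theorem 9.* Let $\tilde{\mathcal E}$ have distortion at most $\epsilon$. We may take it independent of $\theta$ given $\mathcal E$, so that $\mathbb I(\mathcal E;\tilde{\mathcal E})=\mathbb I(\theta;\tilde{\mathcal E})$. Let $\tilde f(x)$ be a median of $\mathbb P(Y\in\cdot\mid\tilde{\mathcal E},X=x)$. Call $x$ *inaccurate* if $|\tilde f(x)-f(x)|>\tau/4$.

Since $\sigma\le\sqrt2$, the predictive and true distributions at an inaccurate point differ by at least $c\tau$ in total variation. By the inequalities of Pinsker and Markov,
$$\mathbb P(X\text{ is inaccurate})\le C\epsilon/\tau^2=C\eta^{36}.\tag{10}$$

If none of the three evaluation points is inaccurate, then $|\partial_\alpha\tilde f-\partial_\alpha f|\le\tau$. Let $\mathcal A=\{\alpha:|\partial_\alpha\tilde f|\ge2\tau\}$, and let $|\mathcal A|$ be its normalized Lebesgue measure. Lemma 10 and (10) give $\mathbb E|\mathcal A|\le2\eta^5$. Hence $\mathbb P(|\mathcal A|>\eta)\le2\eta^4$.

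Given everything except $\gamma$, each of the angles $\alpha_l-\gamma$, $\alpha_l+\gamma$ and $\alpha_l+3\gamma$ has density at most $1/\nu$. By (10) and $V\le\eta^{-2}$, the expected number of visible $l$ with an inaccurate evaluation point is at most $C\eta^{-2}\nu^{-1}\eta^{36}=C\eta^2$. Together with Lemma 11, this gives
$$\sum_l\mathbb P\big(l\text{ visible},\ \alpha_l\in\mathcal A,\ |\mathcal A|\le\eta\big)\ge c\,\mathbb EV-C\eta^2\ge c'\,\mathbb EV.\tag{11}$$

Let $Z$ consist of the probe and $|B|$. Given $Z$, the angles $\alpha_l$, over all $l$ and all $\lfloor d/2\rfloor$ planes, are independent and uniform. Therefore
$$\begin{aligned}\mathbb I(\theta;\tilde{\mathcal E})&\overset{(a)}\ge\sum_{\text{planes}}\sum_l\mathbb I(\alpha_l;\tilde{\mathcal E}\mid Z)\\&\overset{(b)}\ge\sum_{\text{planes}}\sum_l\mathbb E\Big[\mathbf 1\{l\text{ visible}\}\Big(\mathbb P\big(\alpha_l\in\mathcal A,\,|\mathcal A|\le\eta\ \big|\ Z\big)\ln\frac1\eta-\ln2\Big)\Big]\\&\overset{(c)}\ge c\,d\,\mathbb EV\ln\frac1\epsilon.\end{aligned}$$
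Step $(a)$ uses the chain rule and the independence of the angles. Step $(b)$ is the data processing inequality for the indicated event, which has probability at most $\eta$ under the product of the conditional marginals. Step $(c)$ follows from (11). Lemma 12 and (2) complete the proof. ∎

## 7 Closing Remarks

We have shown that depth costs at most a polylogarithmic factor in the data needed to learn these environments. For the Dirichlet prior, $d^2M/\epsilon$ is the correct order, up to logarithms, in the range of Theorem 9.

Several questions remain open. We have not determined the exact power of the logarithm for growing depth, or whether the term $N^2$ is needed for the independent prior when $d\ll N$. Beyond depth of order $wL$, our proof uses the decay of the typical output, so it does not cover networks rescaled separately for each realization. Hidden biases, residual connections and non-Gaussian independent priors are also outside its scope. Finally, as in JZV, the bounds concern an optimal agent and say nothing about computation.

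## References

- S. Buchanan, D. Gilboa and J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.
- N. Carlini, M. Jagielski and I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.
- Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 2020.
- N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension bounds for piecewise linear neural networks. COLT, 2017.
- S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
- K. He, X. Zhang, S. Ren and J. Sun. Delving deep into rectifiers. ICCV, 2015.
- C. Jakub and M. Nica. Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization. *JMLR*, 25, 2024.
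- H. J. Jeon and B. Van Roy. An information-theoretic framework for deep learning. NeurIPS, 2022.
- H. J. Jeon and B. Van Roy. Information-theoretic foundations for machine learning. arXiv:2407.12288, 2024.
- H. J. Jeon, Y. Zhu and B. Van Roy. An information-theoretic framework for supervised learning. arXiv:2203.00246, 2022.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- M. B. Li and M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. *TMLR*, 2024.
- S. Matzberger and J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.
- D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.
- M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.
- T. Serra, A. Kumar and S. Ramalingam. Lossless compression of deep neural networks. arXiv:2001.00218, 2020.

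## Appendix A. Proof of contraction in one block

We prove Lemma 5. For $u\ne v$, let $a_l$ be the rows of $A$ and define
$$\Delta_l=\frac{\mathrm{ReLU}(a_l^\top u)-\mathrm{ReLU}(a_l^\top v)}{\|u-v\|},\qquad R_i=\frac{(F_i(u)-F_i(v))^2}{\|u-v\|^2},\qquad R=\frac1n\sum_iR_i.$$
The $\Delta_l$ are iid, and each is bounded in magnitude by that of an $\mathcal N(0,2)$ variable. By Lemma 3, $\mu:=\mathbb E\Delta_l^2\le1$. Given $A$, the $R_i$ are iid, with $R_i\le(B_i^\top\Delta)^2$ and $\mathbb E[R_i|A]\le\|\Delta\|^2$. When $v=0$, we have $\mu=1$ and $\mathbb E[R_i|A]=\|\Delta\|^2$.

*Fourth moments.* We have
$$\mathbb E[(B_i^\top\Delta)^4|A]\overset{(a)}\le3\,\mathbb E\Big[\Big(\sum_lB_{il}^2\Delta_l^2\Big)^2\Big|A\Big]\overset{(b)}\le3\,\mathbb E\Big[\|B_i\|_2^2\sum_lB_{il}^2\Delta_l^4\Big|A\Big]\overset{(c)}\le\frac{96}N\sum_l\Delta_l^4.\tag{12}$$
Here $(a)$ uses the independent signs, $(b)$ is Cauchy–Schwarz, and $(c)$ uses exchangeability and Lemma 2(i). Hence
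$$\mathbb ER^2\le\mathbb E\|\Delta\|^4+C/n\le1+C/w.$$
This is the first claim of (i). The second follows from (12) for even layers and from Gaussianity for odd layers.

*Exponential moments.* Given $|B_i|$, the variable $B_i^\top\Delta$ is subgaussian with variance proxy $2\|B_i\|_2^2$. Lemma 2(i) gives $\mathbb E\exp(\|B_i\|_2^2/8)\le2$. Splitting on whether $\|B_i\|_2^2\le\sqrt t$, we get $\mathbb P(R_i>t)\le4e^{-\sqrt t/8}$. So the event
$$\Gamma_0=\Big\{\max_iR_i\le n^{2/3},\ \max_l\Delta_l^2\le N^{1/3}\Big\}$$
fails with probability at most $Ce^{-cw^{1/3}}$.

Suppose that either $0<\lambda\le cw^{1/3}$, or $v=0$ and $-cw^{2/3}\le\lambda<0$. We use $e^y\mathbf 1\{y\le1\}\le1+y+y^2$. Applying this to each $\lambda R_i/n$, and using (12),
$$\mathbb E\big[e^{\lambda R}\,\mathbf 1\{\max_iR_i\le n^{2/3}\}\,\big|\,A\big]\le\prod_le^{y_l},\qquad y_l=\frac{\lambda\Delta_l^2}N+\frac{96\lambda^2\Delta_l^4}{nN}.$$
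For $c$ small, $\Delta_l^2\le N^{1/3}$ implies $y_l\le1$. A second application gives
$$\mathbb E[e^{\lambda R}\mathbf 1_{\Gamma_0}]\le\exp\big(N\,\mathbb E(y_1+y_1^2)\big)\le\exp(\lambda\mu+C\lambda^2/w).\tag{13}$$

*Negative moments of the norm.* Let $R_u=\|F(u)\|^2/\|u\|^2$, which is the case $v=0$. It has mean $1$ and variance at most $C/w$. Chernoff's bound and (13), with $\lambda=-cw^{2/3}$ and $c$ small, show that
$$\Gamma_u=\{R_u\ge1-w^{-1/3}\}$$
fails with probability at most $Ce^{-cw^{1/3}}$.

For $1\le\lambda\le w^{1/3}/2$ and $x\ge1-w^{-1/3}$, Taylor's theorem gives $x^{-\lambda}\le1-\lambda(x-1)+8\lambda^2(x-1)^2$. The right side is positive for all real $x$. Therefore
$$\mathbb E[R_u^{-\lambda}\mathbf 1_{\Gamma_u}]\le1+C\lambda^2/w.\tag{14}$$

*Contraction.* By homogeneity, assume $\|u\|=\|v\|=1$. Let $\vartheta$ be the angle between them, so that $s=\|u-v\|\le\vartheta$. The formula of Cho and Saul (2009) states that
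$$\mathbb E\big[\mathrm{ReLU}(a_l^\top u)\,\mathrm{ReLU}(a_l^\top v)\big]=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}\pi.$$
Since $\sin\vartheta-\vartheta\cos\vartheta\ge c\vartheta^3$ on $[0,\pi]$,
$$\mu=1-\frac{2(\sin\vartheta-\vartheta\cos\vartheta)}{\pi s^2}\le1-cs.$$

Let $\Gamma=\Gamma_0\cap\Gamma_u\cap\Gamma_v$. The identity $\|x-y\|^2=(\|x\|-\|y\|)^2+\|x\|\|y\|\,s(x,y)^2$ shows that, on $\Gamma$,
$$s(F(u),F(v))\le s\,R^{1/2}R_u^{-1/4}R_v^{-1/4}.$$
Apply Hölder's inequality with exponents $2,4,4$, and use $R^\lambda\le e^{\lambda(R-1)}$ together with (13) and (14). This gives
$$\mathbb E\big[s(F(u),F(v))^\lambda\mathbf 1_\Gamma\big]\le s^\lambda\exp\Big(-\frac{\lambda(1-\mu)}2+\frac{C\lambda^2}w\Big),$$
which proves (ii). ∎
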